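# Safe, Intrinsically Efficient, Stable, and Bounded Blending for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When importance ratios are large, off-policy estimators usually clip them or blend with a model. This is regarded as a trade: it helps under poor overlap, but it needs tuning and can do worse than the unbiased estimator it modifies. We show that optimal protection against large ratios can be had without this loss. We construct an estimator that needs no tuning and whose mean squared error never exceeds that of a given importance sampling or doubly robust estimator, apart from a centering term of at most $1/n$. This holds with constant one, at every sample size and for arbitrary overlap. At every confidence level, the same estimator matches the error bound of the best blending rule up to a universal constant. A self-normalized version is also locally efficient, intrinsically efficient, bounded, and stable, which answers a question of Kallus and Uehara (2019). The results rest on a general inequality: linear upper constraints that Bayesian bootstrap weights satisfy with probability $5/6$ can be enforced on every sample at no cost in the second-moment bound on the risk. We treat contextual bandits and then reinforcement learning, where very poor overlap costs a universal constant in either the stability bound or the risk bound.

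## 1 Introduction

Off-policy evaluation (OPE) estimates the value of one policy from trajectories collected under another. Importance sampling (IS) and doubly robust (DR) estimators [4, 10] are unbiased, but one large importance ratio can ruin them. Self-normalized IS (SNIS) is bounded and stable, but it can be far worse than IS.

Kallus and Uehara [11] reconciled these methods asymptotically. Their estimator EMP is bounded and stable, and its asymptotic mean squared error (MSE) is at most that of IS, SNIS, and DR. They call the last property *intrinsic efficiency*. It concerns the limit in which the sample is large relative to the ratios. Outside that regime one typically uses *blending* estimators, such as MAGIC [23], SWITCH [25], and shrinkage [21], which rely on a model where the ratios are large. Kallus and Uehara closed by asking whether blending can be made intrinsically efficient, bounded, and stable.

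We answer this question, and we add a finite-sample form of the promise never to do worse. Our estimators have two new properties.

1. **Safety.** The MSE is bounded by that of the unmodified IS or DR estimator in the same environment, with leading constant one. The remainder does not depend on the overlap.
2. **Oracle blending.** At all confidence levels at once, the error is within a universal constant of the best bound attainable by shrinking the ratios with knowledge of their distribution. In contextual bandits this is minimax optimal for each pair of policies and each context distribution.

The construction draws Bayesian bootstrap weights, projects them onto a convex set, and averages the projections. Theorem 3.1 shows that the variance removed by the projection pays for the bias it creates.

**Table 1.** Properties in contextual bandits. (*) marks new estimators, and # means that the property holds in the modified form given in the text. A blank means that it fails or has not been established.

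| | IS | DR | SNIS | EMP | PROJ (*) | SNPROJ (*) |
|---|---|---|---|---|---|---|
| Local efficiency | | ✓ | | ✓ | | ✓ |
| Intrinsic efficiency | | | | ✓ | | ✓ |
| 1-boundedness | | | ✓ | ✓ | ✓ | ✓ |
| Stability | | | ✓ | ✓ | ✓ | ✓ |
| Safety | ✓ | ✓ | | | ✓ | # |
| Oracle blending | | | | | ✓ | ✓ |

The closest work gives guarantees of two kinds. The first bounds worst-case bias plus variance. Truncation was analyzed in [8], and Ma et al. [15] showed that a switching rule is minimax optimal in multi-armed bandits, where the law of the ratios is known. Data-driven thresholds appear in [17, 22], smoothed ratios in [20], and empirical likelihood with unobserved ratios in [13]. These results do not compare the risk with that of the unmodified estimator in the same environment with constant one.

The second kind makes that comparison, but asymptotically or with oracle coefficients [9, 11, 14, 16]. Mou et al. [18] give finite-sample bounds for DR with a learned model, whose remainders depend on the ratios. We know of no earlier estimator that has both properties above when the law of the ratios is unknown.

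Several ingredients are borrowed. The bootstrap is Rubin's [19], projecting posterior draws goes back at least to [5], and Gaffke [6] combined such weights with a bound on a nonnegative mean. Hartigan's theorem [7] is a Gaussian precedent for risk improvement from a convex constraint. Our deviation argument resembles analyses of reweighting in robust mean estimation [3]. To our knowledge, Theorem 3.1 is new.

## 2 Markov Decision Processes and Off-Policy Evaluation

We observe $n$ independent trajectories $H_1,\dots,H_n$ of the form $(x_t,a_t,r_t)_{t<T}$. They come from a Markov decision process (MDP) under a known behavior policy $\pi_b$. Given the state-action data $\mathcal D_{x,a}$, the rewards are independent. They lie in $[0,R_{\max}]$, and we scale them so that $\sum_{t<T}\gamma^tR_{\max}=1$, where $\gamma\in(0,1]$.

The target is the value $\beta\in[0,1]$ of a known policy $\pi_e\ll\pi_b$. Write
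$$\omega_{0:t}=\prod_{k\le t}\frac{\pi_e(a_k|x_k)}{\pi_b(a_k|x_k)},\qquad \omega^*=\max_{0\le t<T}\omega_{0:t}.$$
Under $\pi_b$, the sequence $\omega_{0:t}$ is a nonnegative martingale with mean one. We assume bounded ratios only in asymptotic statements. Contextual bandits are the case $T=1$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $[\,\cdot\,]_0^1$ is truncation to $[0,1]$. The letter $C$ denotes universal constants, which depend on no feature of the problem.

### 2.1 Existing Estimators and Properties

**Unbiased estimators.** A *score* is a function $\phi(H)$ with $\mathrm E\phi=\beta$ in every MDP that is affine in the rewards, with the coefficient of each $\gamma^tr_t$ in $[0,\omega^*]$. Its sample mean has MSE $\operatorname{var}(\phi)/n$. The main examples are
$$
\begin{aligned}
\phi^{\rm is}_z&=z+\omega_{0:T-1}\Big(\sum_t\gamma^tr_t-z\Big),&& z\in[0,1],\\
\phi^{\rm sis}_z&=\sum_t\gamma^t\{z_t+\omega_{0:t}(r_t-z_t)\},&& z_t\in[0,R_{\max}],\\
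\phi^{\rm dr}_q&=v_0(x_0)+\sum_t\gamma^t\omega_{0:t}\{r_t+\gamma v_{t+1}(x_{t+1})-q_t(x_t,a_t)\},&& |q_t|\le1,
\end{aligned}\tag{1}
$$
where $v_t(x)=\sum_a\pi_e(a|x)q_t(x,a)$ and $v_T=0$. Taking $z=0$ gives IS and stepwise IS. By the delta method, their self-normalized versions have the asymptotic variances obtained at $z=\beta$ and $z_t=\mathrm E[\omega_{0:t}r_t]$.

We fix an *anchor* $b\in[0,1]$, for example a model's prediction of $\beta$ from independent data.

**Assumption 2.1.** There are a known $B\ge1$ and a known convex combination $w$ of $\omega_{0:0},\dots,\omega_{0:T-1}$ such that $|\phi-b|\le B(1+w)$.

In particular $\mathrm Ew=1$. All scores in (1) satisfy the assumption with $w$ the plain average and $B=3T$. For IS or stepwise IS alone, one can choose $w$ so that $B=1$.

We use the following properties from [11].

**Definition 2.1.** An estimator is *1-bounded* if it lies in $[0,1]$. It is *stable* if its variance given $\mathcal D_{x,a}$ is at most $\sigma^2$ whenever each return has conditional variance at most $\sigma^2$. It is *intrinsically efficient* if its asymptotic MSE is at most those of DR, IS, stepwise IS, and the self-normalized versions of the last two. It is *locally efficient* if, under a correct model, its asymptotic MSE is at most that of DR with the true Q-function.

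The last benchmark is the one used in [11]. It is the efficiency bound when the Markov property is not imposed [12].

**Blending estimators.** A blend replaces $w$ by a smaller weight $\hat w$ and leaves the rest to the model. Up to the scale $B$, its worst-case bias is $\mathrm E[w-\hat w]$ and its standard error is of order $(\mathrm E\hat w^2/n)^{1/2}$. The best resulting bound at confidence level $1-e^{-\ell}$ is
$$\varepsilon_n(\ell)=\inf_{0\le\hat w\le w}\Big\{\mathrm E[w-\hat w]+\sqrt{\ell\,\mathrm E[\hat w^2]/n}\Big\}.\tag{2}$$
The infimum runs over all functions of the trajectory. It therefore covers clipping, switching, shrinkage, and mixtures of multi-step returns, each tuned with knowledge of the environment.

**Definition 2.2 (Oracle blending).** For every environment, $n$, and $\ell\ge1$, the error is at most $CB\varepsilon_n(\ell)$ with probability at least $1-8e^{-\ell}$.

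Since $\varepsilon_n(\ell)\le\sqrt\ell\,\varepsilon_n(1)$, this implies $\mathrm{MSE}\le CB^2\varepsilon_n(1)^2$. The right side tends to zero even when $\mathrm Ew^2=\infty$.

**Definition 2.3 (Safety).** For every environment and every $n$,
$$\mathrm{MSE}\le\frac{\operatorname{var}(\phi)+(\beta-b)^2}{n}.\tag{3}$$

The two properties pull against each other. Consider IS with ratios clipped at a fixed level $M_n\ge1$. If $w\in\{0,2M_n\}$ and $r\equiv1$, the bias is $1/2$, so safety forces $M_n\ge n/8$. Now suppose the only rewarded action has ratio $n/8$ and evaluation probability $n^{-1/2}$, and all other ratios are near one. Clipping then does nothing, and the MSE is of order $n^{-1/2}$, although $\varepsilon_n(1)^2=O(1/n)$. So no fixed level has both properties.

## 3 PROJ and SNPROJ for Contextual Bandits

### 3.1 Projection: Safety

This subsection applies to any i.i.d. sample. Take countably many functions $g_j\ge0$ and constants $a_j\ge0$, and form the closed convex set
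$$K=\Big\{c\in[0,\infty)^n:\ \sum_{i}c_i\,g_j(H_i)\le a_j\ \text{ for all }j\Big\}.\tag{4}$$
Let $\xi=(\xi_1,\dots,\xi_n)$ be independent standard exponential variables, independent of the data. Let $\Pi$ be Euclidean projection onto $K$. Given a function $\kappa$ with values in $[0,1]$, define weights
$$p_i=\kappa(H_i)\,\mathrm E_\xi[\Pi(\xi)_i].\tag{5}$$
Here $\mathrm E_\xi$ averages over $\xi$ only. With no constraints and $\kappa\equiv1$, every $p_i$ equals one.

**Theorem 3.1.** The weights satisfy $p\in K\cap[0,1]^n$. Let
$$\Lambda=\mathrm E\big[\operatorname{dist}(\xi,K)^2\big]+n\,\mathrm E\Big[\frac{1-\kappa}{1+\kappa}\Big].$$
Then, for every square-integrable function $Y$,
$$\mathrm E\Big[\Big(\frac1n\sum_ip_iY(H_i)-\mathrm EY\Big)^2\Big]\le\max(1,\Lambda)\,\frac{\mathrm EY^2}{n}.\tag{6}$$
If $\rho=\mathrm P(\xi\notin K)<1$, then $\mathrm E[\operatorname{dist}(\xi,K)^2]\le5\rho/(1-\rho)$. In particular, the factor in (6) is one when $\kappa\equiv1$ and $\rho\le1/6$.

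The number of constraints plays no role, and $Y$ need not be related to them. The sample is not split.

The exponential law is what makes the proof work. After averaging over $\xi$, deleting an observation has exactly the effect of differentiating the projection. That derivative is a contraction which annihilates the normal direction of $K$, and the bias arises in the same direction.

### 3.2 PROJ: Safety, Oracle Blending, Boundedness, and Stability

Write $u_i=w(H_i)/n$, and set $\alpha=0.995$. For bandits, where $w=\omega^*$, let
$$\kappa=\min\Big\{1,\sqrt{\alpha n/(6w)}\Big\}.\tag{7}$$
Let $K$ consist of the vectors $c\ge0$ that satisfy
$$\sum_ic_iu_i\,\frac{\tau+u_i/200}{\tau+u_i}\le1+80000\,\tau\quad\text{for all }\tau>0,\tag{8}$$
$$\sum_ic_i\,(\kappa_i\omega_i^*/n)^2\le\alpha.\tag{9}$$
By continuity, rational $\tau$ suffice, so $K$ has the form (4).

Constraint (8) uses the fact that $\mathrm Ew=1$. At each scale $\tau$, it lets the large ratios carry only a multiple of the mass left unexplained by the small ones, plus a margin. Constraint (9) gives stability. With $p$ from (5), define
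$$\hat\beta_{\rm proj}=\Big[\frac1n\sum_i\big\{p_i\,\phi(H_i)+(1-p_i)\,b\big\}\Big]_0^1 .$$
The weights depend only on the observed ratios. They use neither the rewards nor a confidence level.

**Theorem 3.2.** In contextual bandits, PROJ is safe, 1-bounded, and stable, and it has the oracle blending property. Its deviation bound at level $\ell$ remains valid if an adversary who sees the sample replaces up to $\ell$ observations.

The rate (2) cannot be improved, even by an estimator that knows the law of the ratios.

**Theorem 3.3.** Fix the policies, the context distribution, $n$, and $\ell\ge1$. For every estimator there is a reward distribution under which its error is at least $\varepsilon_n(\ell)/16$ with probability at least $e^{-\ell/3}/4$.

This is a two-point bound in the manner of [15, 25].

### 3.3 SNPROJ: Intrinsic Efficiency

We now remove the anchor term from (3) and add the asymptotic properties. Let $q(\cdot\,;\vartheta)$ be a possibly nonlinear model, bounded by one and continuous in a parameter $\vartheta$ that ranges over a compact subset of Euclidean space. Let $\phi_0$ be the baseline score. Let $\phi_1,\phi_2,\dots$ list the scores (1) over a countable dense set of values of $z$ and $\vartheta$. Take $w$ and $B$ common to the whole list, and let $W\le\infty$ be a known bound on $\omega^*$.

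For $n\ge2$, reserve $m=\lfloor\sqrt n\rfloor$ trajectories as a pilot sample. To preserve stability, we read their rewards only through randomized response [26]. Put $s=10^{-5}/B$, and replace each $\gamma^tr_t$ by $(I-1/2)/s$, where $I\sim\mathrm{Bernoulli}(1/2+s\gamma^tr_t)$. Doing this twice independently gives copies $H_i'$ and $H_i''$. All listed scores are bounded on these copies by $M=1+B(1+W)+TW/s$.

If $M>m^{1/8}$, set $\hat\jmath=0$. Otherwise let $\hat\jmath$ minimize
$$\frac1m\sum_{i\le m}\phi_j(H_i')\,\phi_j(H_i'')+m^{-1/8}\,\mathbf 1\{j\ne0\},\qquad 0\le j\le m.$$
Let $\bar\phi$ be the average of $\phi_{\hat\jmath}$ over the artificial randomness. Compute $p$ from the other $N=n-m$ trajectories, with $N$ in place of $n$. With sums over those trajectories, define
$$\hat\beta_{\rm snproj}=\bigg[b+\frac{\sum_ip_i\{\bar\phi(H_i)-b\}}{\max\{\sum_ip_i,\ 0.999N\}}\bigg]_0^1 .\tag{10}$$

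**Theorem 3.4.** In contextual bandits, SNPROJ is 1-bounded and stable, and it has the oracle blending property. For every environment and every $n\ge2$,
$$\mathrm{MSE}[\hat\beta_{\rm snproj}]\le\Big(1+C\sqrt{\tfrac{\log n}{n}}\Big)\frac{\operatorname{var}(\phi_0)}n+Ce^{-n^{1/8}/C}.\tag{11}$$
If $W<\infty$, then $\limsup_n n\,\mathrm{MSE}[\hat\beta_{\rm snproj}]\le\inf_j\operatorname{var}(\phi_j)$. Hence SNPROJ is locally and intrinsically efficient.

The finite-sample bounds (3) and (11) have an additive term, and the comparison with SNIS is only asymptotic. Both restrictions are necessary.

**Theorem 3.5.** Fix $n$. Consider one context and two actions, with $\pi_b=(1-\eta,\eta)$ and $\pi_e=(1/2,1/2)$.

(a) Suppose an estimator's MSE is always at most a finite multiple of that of SNIS. Then in some environment its MSE is at least $(1-\eta)^n/4$, while IS has MSE $\eta/\{4n(1-\eta)\}$.

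(b) If $\eta<1/(2\sqrt n)$, no stable estimator has an MSE that is always at most a finite multiple of that of IS.

## 4 PROJ and SNPROJ for Reinforcement Learning

Constraint (8) needs no change for $T>1$, since it uses only $\mathrm Ew=1$. Stability now involves the running maximum $\omega^*$, for which we use the bound $\mathrm P(\omega^*>x)\le1/x$. We therefore replace (7) by
$$\kappa=\min\{1,\ \alpha n/(12\,\omega^*)\}\tag{12}$$
and keep the rest of the construction.

**Theorem 4.1.** For every horizon, PROJ and SNPROJ have the following properties.

(a) With $\alpha=0.995$, Theorems 3.2 and 3.4 hold with the right sides of (3) and (11) multiplied by at most $5.2$. The multiplier is one whenever
$$\mathrm P_{\pi_e}(\omega^*>n/13)\le1/26,\tag{13}$$
where $N$ replaces $n$ for SNPROJ. The asymptotic statements are unchanged.

(b) With $\alpha=9$, Theorems 3.2 and 3.4 hold with multiplier one in every MDP, except that the stability bound becomes $10\sigma^2$.

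Part (a) answers the question of [11] as posed: SNPROJ is a blending estimator that is locally efficient, intrinsically efficient, 1-bounded, and stable.

Condition (13) imposes no moment bound. It fails only when $\pi_e$ often produces trajectories whose ratio reaches the order of the sample size. Neither multiplier depends on the horizon.

## 5 Conclusion and Discussion

Large importance ratios can be controlled at the oracle rate without tuning, while keeping the risk of the original estimator as a bound with leading constant one. This is compatible with all the properties proposed in [11].

The results are theoretical, and we report no experiments. The constants in (8) were chosen for a short proof, so the constant in the oracle bound is large. The benchmark (2) charges each blend its worst-case bias, and a more aggressive blend can do better when its model happens to be accurate.

Two questions remain. We do not know whether (8) can be replaced by the single constraint $\sum_ic_iu_i\le1$ without losing the constant one. We also do not know whether both constants in Theorem 4.1 can equal one when (13) fails.

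## A Proofs

We use three standard facts. In the first two, $Z$ is a function of independent observations and $Z_{-i}$ does not depend on the $i$th.

- **(F1)** $\operatorname{var}Z\le\sum_i\mathrm E(Z-Z_{-i})^2$. This is the Efron–Stein inequality [2, Theorem 3.1].
- **(F2)** If always $Z_{-i}\le Z$ and $\sum_i(Z-Z_{-i})^2\le1$, then $\mathrm P(Z>\mathrm EZ+x)\le e^{-x^2/2}$ for $x>0$ [2, Theorem 6.7].
- **(F3)** $\operatorname{var}f(\xi)\le4\,\mathrm E\|\nabla f(\xi)\|^2$ for Lipschitz $f$ [1].

### Proof of Theorem 3.1

*Deletion.* The set $K$ is downward closed: $0\le c'\le c\in K$ implies $c'\in K$. Thus $\min(\Pi(\xi),\xi)$ is feasible and no farther from $\xi$ than $\Pi(\xi)$. By uniqueness of the projection, $0\le\Pi(\xi)\le\xi$. Convexity and downward closure now give $p\in K\cap[0,1]^n$.

If $\xi_i=0$, then $\Pi(\xi)_i=0$, and the other coordinates form the projection for the sample without $H_i$. In that case neither $\Pi(\xi)$ nor $\operatorname{dist}(\xi,K)$ depends on $H_i$.

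Let $f$ be a function of $\xi$ and the data that is Lipschitz in $\xi$ and does not depend on $H_i$ when $\xi_i=0$. Put $\bar f=\mathrm E_\xi f$ and $\bar f_{-i}=\mathrm E_\xi[f|_{\xi_i=0}]$. Integration by parts against $e^{-\xi_i}$ gives the first statement below. The second follows from (F1) and Jensen's inequality.
$$\bar f-\bar f_{-i}=\mathrm E_\xi[\partial_if],\qquad \operatorname{var}\bar f\le\mathrm E\|\nabla f\|^2.\tag{14}$$

*Variance.* Let $y_i=\kappa_iY(H_i)/n$ and $f=y\cdot\Pi(\xi)$, so that $\bar f$ is the estimator in (6). Write $d=\xi-\Pi(\xi)$. Put $A=d\cdot y/\|d\|$, with $A=0$ when $d=0$.

The map $\Pi$ is 1-Lipschitz, so at almost every $\xi$ it has a Jacobian $J$ of operator norm at most one. The projection inequality gives $d\cdot\Pi(\xi')\le d\cdot\Pi(\xi)$ for every $\xi'$. Differentiating at $\xi'=\xi$ gives $J^\top d=0$. We may therefore remove from $y$ its component along $d$, which yields
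$$\|\nabla f\|^2=\|J^\top y\|^2\le\|y\|^2-A^2.$$
By (14),
$$\operatorname{var}\bar f\le\frac{\mathrm EY^2}n-G,\qquad G=\frac{\mathrm E[(1-\kappa^2)Y^2]}n+\mathrm EA^2 .$$
In particular, $0\le G\le\mathrm EY^2/n$.

*Bias.* Since $\mathrm E\xi_i=1$,
$$\mathrm EY-\mathrm E\bar f=\mathrm E\bigg[\sqrt{\frac{n(1-\kappa)}{1+\kappa}}\cdot\sqrt{\frac{1-\kappa^2}n}\,Y\bigg]+\mathrm E\big[\|d\|\,A\big].$$
By Cauchy–Schwarz, the squared bias is at most $\Lambda G$. The MSE is thus at most $\mathrm EY^2/n+(\Lambda-1)G$, which proves (6).

*Distance.* Let $D=\operatorname{dist}(\xi,K)$. Almost everywhere, $\|\nabla D\|\le\mathbf 1\{D>0\}$. The law of total variance, (F3), and (14) give $\operatorname{var}D\le4\rho+\rho$. Also $(\mathrm ED)^2\le\rho\,\mathrm ED^2$. Hence $\mathrm ED^2\le5\rho/(1-\rho)$. ∎

### Four lemmas

**Lemma A.1.** If $K$ is defined by the single constraint $\sum_ic_ig(H_i)\le1$, and $n\mathrm Eg\le\mu$ with $0<\mu<1$, then
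$$\mathrm E[\operatorname{dist}(\xi,K)^2]\le\frac{2\mu}{e(1-\sqrt\mu)^2}.$$

*Proof.* Write $g_i=g(H_i)$ and $X_i=\sum_{j\ne i}\xi_jg_j\mathbf 1\{g_j\le g_i\}$. Set $c_i=\min\{\xi_i,(1-X_i)_+/g_i\}$, with $c_i=\xi_i$ when $g_i=0$.

This vector is feasible. Among indices with $c_ig_i>0$, take one with the largest $g_i$. Then $\sum_jc_jg_j\le c_ig_i+X_i\le1$.

For $x\ge0$ we have $\mathrm E(\xi_i-x)_+^2=2e^{-x}$. Condition on $g_i>0$ and let $\lambda\in(0,1)$. For $j\ne i$,
$$\mathrm E\exp\big(\lambda\xi_jg_j\mathbf 1\{g_j\le g_i\}/g_i\big)\le1+\frac{\lambda\,\mathrm Eg}{(1-\lambda)g_i}.$$
Therefore, still conditionally on $g_i$,
$$\mathrm E(\xi_i-c_i)^2=2\,\mathrm Ee^{-(1-X_i)_+/g_i}\le2\,\mathrm Ee^{-\lambda(1-X_i)/g_i}\le2\exp\Big\{-\frac{\lambda}{g_i}\Big(1-\frac\mu{1-\lambda}\Big)\Big\}.$$
At $\lambda=1-\sqrt\mu$, the right side equals $2e^{-(1-\sqrt\mu)^2/g_i}$. This is at most $2g_i/\{e(1-\sqrt\mu)^2\}$. Take expectations and sum over $i$. ∎

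**Lemma A.2.** For the set $K$ given by (8) and (9), with either choice of $\kappa$, we have $\mathrm E[\operatorname{dist}(\xi,K)^2]\le0.453$. Moreover:

- With (7) and $T=1$, $\Lambda\le1$.
- With (12), $\Lambda\le0.453+\min\{4.64/\alpha,\ n\mathrm P(\omega^*>\alpha n/12)\}$.

*Proof.* Let $K_1$ and $K_2$ be defined by (8) and (9) separately. The coordinatewise minimum of the two projections lies in $K$. Hence $\operatorname{dist}(\xi,K)^2$ is at most the sum of the two squared distances.

*The set $K_1$.* The function $\tau\mapsto n\mathrm E[u^2/(\tau+u)]$ is continuous, is at most one, and tends to one as $\tau\downarrow0$. Choose $\tau_0>0$ at which it equals $h_0=800\tau_0$. Put
$$L=\sum_i\frac{\xi_iu_i\tau_0}{\tau_0+u_i},\qquad R=\sum_i\frac{\xi_iu_i^2}{\tau_0+u_i}.$$
Then $\mathrm ER=h_0$, $\mathrm EL=1-h_0$, and $\operatorname{var}L\le2\tau_0h_0$. By Chebyshev's and Markov's inequalities, each of the events $L\le1-h_0/2$ and $R\le100h_0$ fails with probability at most $1/100$.

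Suppose both events hold, and take $c=\xi$. The left side of (8) is nondecreasing in $\tau$. For $\tau\le\tau_0$ it is at most $L+R/200\le1$. For $\tau>\tau_0$ it is at most $L+R\le1+80000\tau_0$. Thus $\mathrm P(\xi\notin K_1)\le1/50$, and Theorem 3.1 bounds the expected squared distance by $5/49<0.1021$.

*The set $K_2$.* Let $g=(\kappa\omega^*/n)^2/\alpha$. Under (7), $g\le u/6$. Under (12), put $x_*=\alpha/12$. The maximal inequality gives $n\mathrm P(\omega^*>nx)\le1/x$, so
$$n\mathrm Eg=\alpha^{-1}\int_0^{x_*}2x\,n\mathrm P(\omega^*>nx)\,dx\le2x_*/\alpha .$$
In both cases $n\mathrm Eg\le1/6$. Lemma A.1 bounds the expected squared distance by $0.3502$. This proves the first claim.

*The term in $\kappa$.* Under (7), on $\{\kappa<1\}$ we have $u=\alpha/(6\kappa^2)$. Thus
$$\frac{1-\kappa}{1+\kappa}=\frac{6u}{\alpha}\cdot\frac{\kappa^2(1-\kappa)}{1+\kappa}\le\frac{6u}\alpha\cdot\frac{5\sqrt5-11}2\le0.544\,u,$$
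the maximum being attained at $\kappa=(\sqrt5-1)/2$. Hence $\Lambda\le0.997$.

Under (12), the term in $\kappa$ is at most $n\mathrm P(\omega^*>nx_*)$. It is also at most
$$\int_{x_*}^\infty\frac{2x_*}{(x+x_*)^2}\,\frac{dx}x=\frac{2\log2-1}{x_*}\le\frac{4.64}\alpha. \qquad∎$$

**Lemma A.3.** Let $\Delta=\mathrm E_\xi\operatorname{dist}(\xi,K)$ and $S=\Delta+\|1-\kappa\|$, where $\kappa$ denotes the vector $(\kappa_i)$.

(i) $\|1-p\|\le S$.

(ii) $\mathrm P(S>C\sqrt\ell)\le2e^{-\ell}$ for $\ell\ge1$.

(iii) If $S_{-i}$ is computed with $H_i$ deleted and $n$ unchanged in the formulas, then $S_{-i}\le S\le S_{-i}+2$.

(iv) Replacing $k$ observations increases $S$ by at most $3\sqrt k$.

*Proof.* Part (i) follows from $1-\kappa c\le(1-\kappa)+(1-c)$ on $[0,1]^2$ and Jensen's inequality.

The gradient of $\operatorname{dist}(\xi,K)$ has nonnegative coordinates and norm at most one. By (14), $\Delta_{-i}\le\Delta$ and $\sum_i(\Delta-\Delta_{-i})^2\le1$. This proves (iii).

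By (F2) and Lemma A.2, $\Delta\le1+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$. Also $\|1-\kappa\|^2\le\sum_i(1-\kappa_i)$, a sum of independent variables in $[0,1]$ with mean at most $2\Lambda\le11$. Chernoff's bound completes (ii).

For (iv), take the original projection and set the $k$ affected coordinates to zero. The result is feasible for the new sample. So $\Delta$ grows by at most $\mathrm E(\xi_1^2+\dots+\xi_k^2)^{1/2}\le\sqrt{2k}$. The term $\|1-\kappa\|$ grows by at most $\sqrt k$. ∎

**Lemma A.4.** For $\ell\ge1$ there is $\tau>0$ such that $h=\ell\tau$ satisfies
$$n\mathrm E[u\min(u,\tau)]=\tau h,\qquad h\le\varepsilon_n(\ell)\le2h.\tag{15}$$
Also $\varepsilon_n(\ell)\ge\min(1,\sqrt{\ell/n})$.

*Proof.* The continuous function $\tau\mapsto n\mathrm E[u\min(u/\tau,1)]$ decreases from one to zero, so it meets $\ell\tau$. Taking $\hat w=w\mathbf 1\{u\le\tau\}$ in (2) gives $\varepsilon_n(\ell)\le2h$.

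Conversely, let $\hat u=\hat w/n$ be any feasible choice. Since $n\mathrm E\min(u,\tau)^2\le\tau h$, Cauchy–Schwarz gives
$$\tau h\le\sqrt{n\mathrm E\hat u^2}\,\sqrt{\tau h}+\tau\,\mathrm E[w-\hat w].$$
Dividing by $\tau$ proves $h\le\varepsilon_n(\ell)$. The last claim follows from $\mathrm E\hat w^2\ge(\mathrm E\hat w)^2$ and $\mathrm Ew=1$. ∎

### Proof of Theorem 3.2

Let $\tilde\beta$ be the estimator before truncation. Truncation gives 1-boundedness, and it increases neither the error nor the conditional variance.

*Safety.* Apply Theorem 3.1 and Lemma A.2 to $Y=\phi-b$.

*Stability.* The rewards are conditionally independent, so $\operatorname{var}(\phi(H_i)\mid\mathcal D_{x,a})\le\omega_i^{*2}\sigma^2$. The vector $\bar c=\mathrm E_\xi\Pi(\xi)$ lies in $K\cap[0,1]^n$ and depends only on $\mathcal D_{x,a}$. By (9),
$$\operatorname{var}(\tilde\beta\mid\mathcal D_{x,a})\le\sigma^2\sum_i\bar c_i^{\,2}(\kappa_i\omega_i^*/n)^2\le\alpha\sigma^2.\tag{16}$$

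*Oracle blending.* If $\ell>n$, then $\varepsilon_n(\ell)\ge1$ and there is nothing to prove. Otherwise take $\tau$ and $h$ from Lemma A.4. Since $h\ge\frac12\sqrt{\ell/n}$, we have $1/n\le4\ell\tau^2$ and $1/n\le2\tau$. Define
$$f_1=\frac{\phi-b}{nB}\,\mathbf 1\{u\le\tau\},\qquad f_2=u\,(1-u/\tau)_+ .$$
By Assumption 2.1 and (15), both functions satisfy $|f|\le3\tau$ and $n\mathrm Ef^2\le10\ell\tau^2$. Also $n\mathrm Ef_2=1-h$.

For each function, Bernstein's inequality shows that, outside an event of probability $3e^{-\ell}$,
$$\Big|\sum_if(H_i)-n\mathrm Ef\Big|\le C\ell\tau,\qquad \sum_if(H_i)^2\le C\ell\tau^2.$$
By Lemma A.3(ii), these bounds for both functions and $S\le C\sqrt\ell$ hold together with probability at least $1-8e^{-\ell}$. By Lemma A.3(iv) and $|f|\le3\tau$, they survive any replacement of at most $\ell$ observations, with a larger $C$.

Work on this event, with or without replacements. Lemma A.3(i) and Cauchy–Schwarz give
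$$\Big|\sum_ip_if(H_i)-n\mathrm Ef\Big|\le Ch,\qquad f\in\{f_1,f_2\}.\tag{17}$$

The coefficient of $c_i$ in (8) is at least $f_2(H_i)+u_i\mathbf 1\{u_i>\tau\}/200$. Since $p\in K$,
$$\frac1{200}\sum_{i:u_i>\tau}p_iu_i\le1+80000\tau-\sum_ip_if_2(H_i)\le Ch .$$
By (15), we also have $n\mathrm E[u\mathbf 1\{u>\tau\}]\le h$.

On $\{u>\tau\}$ we have $w>1/2$, and hence $|\phi-b|\le3Bw$. This region therefore contributes at most $CBh$ in absolute value to each of $\tilde\beta-b$ and $\beta-b$. The complementary region is covered by (17) with $f_1$. Thus $|\tilde\beta-\beta|\le CBh\le CB\varepsilon_n(\ell)$. ∎

### Proof of Theorem 3.3

Take $\tau$ and $h$ from Lemma A.4, and set $\zeta=\min(1,u/\tau)/8$. Consider the two environments with Bernoulli rewards of means $1/2\pm\zeta(x,a)$. Their values differ by $2\mathrm E[w\zeta]=h/4$.

The Kullback–Leibler divergence between the two sample laws is at most
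$$n\,\mathrm E\frac{4\zeta^2}{1/4-\zeta^2}\le\frac{256}{15}\,n\mathrm E\zeta^2\le\frac{4\ell}{15}.$$
For two laws at divergence at most $\ell/3$, every test errs with probability at least $e^{-\ell/3}/4$ under one of them [24, Theorem 2.2]. So in one of the two environments, with at least that probability, the estimator's error is at least $h/8\ge\varepsilon_n(\ell)/16$. ∎

### Proof of Theorem 3.4

Write $\bar p=N^{-1}\sum_ip_i$. Lemma A.3 gives $1-\bar p\le S/\sqrt N$. Letting $\tau\downarrow0$ in (8) gives $\sum_ip_iu_i\le200$. Hence every score satisfying Assumption 2.1 obeys
$$\Big|\frac1N\sum_ip_i\{\phi(H_i)-b\}\Big|\le201B.\tag{18}$$
Given the pilot sample, $\bar\phi$ is a fixed score that satisfies this assumption.

*Oracle blending.* By (18), the estimator differs from PROJ applied to $\bar\phi$ by at most $CB(1-\bar p)$. On the event used in the proof of Theorem 3.2, this is at most $CB\sqrt{\ell/N}\le CB\varepsilon_N(\ell)$ for $\ell\le N$. Larger $\ell$ is trivial. Finally, $N\ge n/2$ gives $\varepsilon_N(\ell)\le\sqrt2\,\varepsilon_n(\ell)$.

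*Risk given the pilot sample.* Let $V=\operatorname{var}(\bar\phi)$ and $Y_i=\bar\phi(H_i)-\beta$. We may assume that $N$ exceeds a universal constant, since the MSE is at most one. By Lemma A.3(ii), there is $x=C\sqrt{\log N}\le0.001\sqrt N$ with $\mathrm P(S>x-2)\le N^{-2}$. Consider three events.

- On $\{S\le x\}$, the error before truncation is $(N\bar p)^{-1}\sum_ip_iY_i$. By Theorem 3.1, this event contributes at most $(1-x/\sqrt N)^{-2}V/N$ to the MSE.
- On $\{S>x,\ \bar p\ge0.999\}$, that error is a weighted average of the $Y_i$, so its square is at most $2N^{-1}\sum_iY_i^2$. By Lemma A.3(iii) and independence,
$$\mathrm E[Y_i^2\mathbf 1\{S>x\}]\le V\,\mathrm P(S_{-i}>x-2)\le V/N^2 .$$
- The event $\{\bar p<0.999\}$ requires $S>0.001\sqrt N$, so it has probability at most $Ce^{-N/C}$.

The conditional MSE is therefore at most
$$\Big(1+C\sqrt{\tfrac{\log N}N}\Big)\frac VN+Ce^{-N/C}.\tag{19}$$

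*Selection.* Let $V_j=\operatorname{var}(\phi_j)$. If $M>m^{1/8}$, then $\bar\phi=\phi_0$. Otherwise, let $D_j$ be the empirical criterion without its penalty.

The randomized rewards are unbiased, the two copies are conditionally independent, and each score is affine in the rewards. Hence $\mathrm ED_j=V_j+\beta^2$. By Hoeffding's inequality, outside an event of probability $2m\exp(-m^{1/4}/8)$,
$$|(D_j-D_0)-(V_j-V_0)|\le m^{-1/8}\quad\text{for all }j\le m.$$
On this event,
$$V_{\hat\jmath}\le\min\Big\{V_0,\ \min_{j\le m}V_j+3m^{-1/8}\Big\}.$$
We always have $V_{\hat\jmath}\le M^2\le m^{1/4}$. Variance is convex in the score, so $\mathrm EV\le\mathrm EV_{\hat\jmath}$. Together with (19) and $n/N\le1+2/\sqrt n$, this proves (11).

If $W<\infty$, then $M\le m^{1/8}$ for large $n$, and the same bounds give $\limsup n\,\mathrm{MSE}\le\inf_jV_j$. By dominated convergence, the variances of the scores (1) are continuous in $z$ and $\vartheta$. So $\inf_jV_j$ is at most the variance at every $z$ and every $\vartheta$. This includes the true parameter of a correct model and the limit of the fitted parameter used by DR. Both efficiency properties follow.

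*Stability.* Condition on $\mathcal D_{x,a}$, and consider (10) before truncation. We may assume $\sigma^2\le1$. Given the pilot rewards, (16) bounds the variance by $\alpha\sigma^2/0.999^2\le0.997\sigma^2$. It remains to bound the variance of the conditional mean.

Since (10) is affine in the score before truncation, that mean has the form
$$b+\mathrm E[F(\text{random bits})\mid\text{pilot rewards}],$$
where $|F|\le202B$ by (18).

Consider one discounted reward $r$, which has variance at most $\sigma^2$, and its pair of bits $o$. Each of the four probabilities $\mathrm P(o\mid r)$ is at least $0.49^2$ and is $1.02s$-Lipschitz in $r$. For any $f$ with $\mathrm Ef(o)=0$, Cauchy–Schwarz gives
$$\operatorname{var}\mathrm E[f(o)\mid r]\le\mathrm Ef(o)^2\sum_o\frac{\operatorname{var}\mathrm P(o\mid r)}{\mathrm P(o)}\le18s^2\sigma^2\,\mathrm Ef(o)^2 .$$

The pairs $(r,o)$ are independent across rewards, so the same contraction holds for functions of all the bits [27]. Indeed, conditional expectation contracts the squared norm of each Hoeffding component of order $k\ge1$ by a factor of at most $(18s^2\sigma^2)^k\le18s^2\sigma^2$.

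The variance of the conditional mean is thus at most $18s^2\sigma^2(202B)^2<10^{-4}\sigma^2$. The total variance is at most $\sigma^2$. ∎

### Proof of Theorem 3.5

(a) When both rewards equal one, SNIS has zero error. The estimator must then output one on the sample in which the first action appears $n$ times with reward one. Now let the rewards be $(1,0)$, so that $\beta=1/2$. That sample still has probability $(1-\eta)^n$, which gives the lower bound. The IS score equals $1/\{2(1-\eta)\}$ with probability $1-\eta$ and is zero otherwise, which gives its MSE.

(b) For $z\in\{0,1/2\}$, the deterministic rewards $r(a)=z/w(a)$ lie in $[0,1]$ and give $\beta=z$. IS has zero error in both environments. Condition on the second action appearing $n$ times. An estimator with the stated risk bound must output $0$ when all rewards are $0$, and $1/2$ when all rewards are $\eta$.

Now let that action's reward be $\eta$ times a Bernoulli$(\theta)$ variable, and let $\mu(\theta)$ be the estimator's conditional mean. Stability bounds its conditional variance by $\eta^2\theta(1-\theta)$. The Fisher information is $n/\{\theta(1-\theta)\}$, so the Cramér–Rao inequality gives $|\mu'(\theta)|\le\eta\sqrt n$. Since $\mu(1)-\mu(0)=1/2$, this contradicts $\eta<1/(2\sqrt n)$. ∎

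### Proof of Theorem 4.1

The proofs of Theorems 3.2 and 3.4 use $T=1$ only through the bound on $\Lambda$ in Lemma A.2. In general, (3) and (19) acquire the factor $\max(1,\Lambda)$, and the other steps need only $\Lambda\le5.2$.

(a) With $\alpha=0.995$, Lemma A.2 gives $\Lambda\le0.453+4.64/0.995<5.2$. Changing measure at the first time the ratio exceeds $n/13$ gives
$$n\,\mathrm P(\omega^*>n/13)\le13\,\mathrm P_{\pi_e}(\omega^*>n/13).$$
Since $\alpha/12>1/13$, condition (13) implies $\Lambda\le0.953$. When $W<\infty$, this condition holds for all large $n$, so the asymptotic statements are unchanged.

(b) With $\alpha=9$, we have $\Lambda\le0.453+4.64/9<1$. The stability arguments give conditional variance at most $(9/0.999^2+10^{-4})\sigma^2\le10\sigma^2$. ∎
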